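\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{exam}{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathbb{X}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\F{{\mathrm{\scriptscriptstyle F}}}
\def\calA{\mathscr{A}}
\def\calS{\mathscr{S}}
\def\calM{\mathcal{M}}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{\bf Sparse Fr\'echet Sufficient Dimension Reduction with Fewer Observations than Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse sufficient dimension reduction is usually studied with more observations than active predictors. We ask whether this is necessary when the response is a random object and the $p\times p$ target matrix of weighted inverse regression has $s$ nonzero entries, at most $s_0$ in each row. It is not. Suppose that the predictors are sub-Gaussian with an unknown, well-conditioned covariance matrix, and that the response distance has four moments. We give a polynomial-time estimator, tuned by $(s,s_0)$, whose squared Frobenius error, relative to the squared fluctuation of that distance, is $s_0/n+s/n^2$ up to logarithms. Consistency thus needs only $n\gg(s_0+\sqrt s)\log(p\vee n)$, where the existing theory for this matrix assumes $n\gg s^2\log p$. For $4\le s_0^2\le s\le p$, a minimax lower bound shows that both terms are unavoidable. We also study Gaussian multiple index models with a known predictor graph of bounded degree and $d$ directions, whose supports are disjoint and of bounded size and whose loadings are bounded away from zero. When $(\log p)^9\le d\le p^{1-c}$, the sample size needed there for exact variable selection has order $(d\log p)^{1/2}$, far below the structural dimension.
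\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X\in\R^p$ be a predictor vector with covariance matrix $\Sigma$, and let $Y$ take values in a separable metric space with metric $m$. Sufficient dimension reduction (SDR), which began with Li (1991), looks for the smallest subspace such that $Y$ depends on $X$ only through the projection of $X$ onto it. This is the central subspace. Ying and Yu (2022) introduced the weighted inverse regression ensemble (WIRE), whose kernel matrix $\Lambda$ uses the responses only through their distances. Under linearity and coverage conditions, the central subspace is the column space of $B=\Sigma^{-1}\Lambda\Sigma^{-1}$. We write $d$ for the rank of $B$.

In high dimensions it is customary to assume that only $s^*$ predictors are active. For sparse sliced inverse regression, the minimax squared error of the projection matrix is then governed by $\{ds^*+s^*\log(ep/s^*)\}/n$; see Tan et al.\ (2020), Lin et al.\ (2021) and, for growing $d$, Huang et al.\ (2023). Even after division by $d$, this is small only if $n\gg s^*\ge d$.

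Weng et al.\ (2023) estimate $B$ directly, by penalizing a quadratic loss with Hessian $\Sigma\otimes\Sigma$. Their theory involves two other indices: the number $s$ of nonzero \emph{entries} of $B$, and the largest number $s_0$ of them in a row. It assumes $n\gg s^2\log p$, an irrepresentability condition, and that neighbors of active predictors in the predictor graph are active. These indices describe something that $s^*$ does not. If a complex response has $d$ features, each driven by its own few predictors, then $s_0$ is bounded, while $s$ and $s^*$ have order $d$. Moreover, $n$ responses supply about $n^2/2$ distances. This suggests a question: \emph{how many observations does entrywise sparsity of $B$ really require, and can they be fewer than the active predictors, or even fewer than the directions?}

We show that the answer is $s_0+\sqrt s$, up to logarithms. There are three main results.
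\begin{enumerate}[label=(\roman*)]
\item For well-conditioned sub-Gaussian predictors and any metric with four moments, a polynomial-time estimator has relative squared error $s_0/n+s/n^2$, up to logarithms (Theorem \ref{thm:upper}). It needs no graph, no sparsity of $\Sigma$ or $\Sigma^{-1}$, and no irrepresentability.
\item For $4\le s_0^2\le s\le p$, no estimator can avoid either term, even if it uses the responses themselves and knows that $\Sigma=I$ (Theorem \ref{thm:lower}).
\item A known sparse predictor graph, together with sub-Gaussian distances, gives entrywise bounds (Theorem \ref{thm:graph}). In two classes of Gaussian index models, this yields exact selection of $d$ or more active predictors from order $(d\log p)^{1/2}+(\log p)^5$ observations (Corollary \ref{cor:ex}).
\end{enumerate}
When $s$ is proportional to $p=n^\alpha$, the theory of Weng et al.\ (2023) covers $\alpha<1/2$. For bounded $s_0$, we obtain consistency in relative Frobenius error for every $\alpha<2$, and show that it is impossible at $\alpha=2$.

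The closest square-root phenomena that we know are in signal processing. Dasarathy et al.\ (2015) recover a matrix $B$ with $s_0$ entries per row and column from an exact sketch $ABA^\T$, where $A$ is a designed sparse binary matrix with order $(s_0p)^{1/2}\log p$ rows. Pal and Vaidyanathan (2015) and Ramesh et al.\ (2021) recover a support larger than the number of measurements in linear models with many uncorrelated random coefficient vectors, which corresponds to diagonal $B$. In our problem the design is observed and has unknown correlations, and no model is imposed on the response. The noise is as large as the signal, and it is dependent across pairs that share an observation. That dependence is the source of the term $s_0/n$.

Our algorithm combines hard thresholding (Blumensath and Davies, 2009) at an enlarged sparsity level (Jain et al., 2014), fresh data in each round (as in Gross, 2011), and medians of U-statistics (Joly and Lugosi, 2016). The new point is that, once the number of retained entries in each row and column is capped, Bessel's inequality controls the whole first-order part of the gradient noise. Only the degenerate part, of order $n^{-2}$, is paid for $s$ times.

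\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. For random variables, $\|\cdot\|_{L^q}$ and $\|\cdot\|_{\psi_2}$ are the moment and sub-Gaussian norms. A tilde on a random element denotes an independent copy. Let $[p]=\{1,\dots,p\}$ and $\ell=\log(p\vee n)$.

A set $\calA\subseteq[p]^2$ is an \emph{$(s,s_0)$-pattern} if it has at most $s$ elements, with at most $s_0$ in any row or column. The matrix $A_{\calA}$ agrees with $A$ on $\calA$ and is zero elsewhere. Let $\calM(s,s_0)$ be the set of symmetric matrices supported on an $(s,s_0)$-pattern. Unless stated otherwise, positive constants $c,C,C_0,\dots$ depend only on the number $\kappa$ in Assumption \ref{A1} below.

\subsection{Organization of the paper}

Section \ref{sec:method} expresses $B$ as a regression coefficient for pairs, and Section \ref{sec:algo} constructs two estimators. Section \ref{sec:theory} gives the upper and lower bounds. Section \ref{sec:ex} applies them to models with many directions. Proofs are in the Appendix.

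\section{Fr\'echet SDR with entrywise sparsity}\label{sec:method}

\subsection{Preliminary}

With $\mu=\E X$, the WIRE matrices are
\[
\Lambda=-\E\{(X-\mu)(\wt X-\mu)^\T m(Y,\wt Y)\},\qquad B=\Sigma^{-1}\Lambda\Sigma^{-1}.
\]
Let $P$ be the orthogonal projection onto the column space of $B$, let $\phi_d$ be the smallest nonzero singular value of $B$, and let $S$ index its nonzero rows. Our theorems concern these objects. Linearity and coverage serve only to identify them with the central subspace and the active set. The metric need not be of negative type, so $B$ may be indefinite.

Given a symmetric estimate $\wh B$, let $\wh S$ index its nonzero rows, and let $\wh P$ project onto $d$ eigenvectors with the largest absolute eigenvalues. Then $\|\wh P-P\|_\F^2/(2d)$ is the mean squared sine of the principal angles between the two subspaces, and $\|\wh P-P\|$ is the sine of the largest angle.

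\subsection{Weighted inverse regression as a regression on pairs}

Group the observations into disjoint pairs $W=(X,Y,X',Y')$, and put $Z=(X-X')/\sqrt2$. This vector has mean zero and covariance matrix $\Sigma$. For two pairs, define
\[
h(W,\wt W)=-\tfrac12\{m(Y,\wt Y)-m(Y,\wt Y')-m(Y',\wt Y)+m(Y',\wt Y')\}.
\]
This is the four-point kernel of distance covariance (Lyons, 2013). Each of its four terms contributes $\Lambda/4$ to $\E(hZ\wt Z^\T)$, so $\E(hZ\wt Z^\T)=\Lambda$.

For symmetric $\Theta$, let $r_\Theta(W,\wt W)=h(W,\wt W)-Z^\T\Theta\wt Z$. Then
\[
\tfrac12\E r_\Theta^2=\tfrac12\tr(\Theta\Sigma\Theta\Sigma)-\tr(\Theta\Lambda)+\tfrac12\E h^2 .
\]
Up to a constant, this is the population loss of Weng et al.\ (2023). Its negative gradient is
\begin{equation}\label{eq:G}
G(\Theta)=\E(r_\Theta Z\wt Z^\T)=\Sigma(B-\Theta)\Sigma .
\end{equation}

\section{Estimation procedure}\label{sec:algo}

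\subsection{Capped hard thresholding}

Let $L$ be the smallest odd integer with $L\ge32\ell$. From a block of $b\ge2$ pairs, form
\begin{equation}\label{eq:U}
\frac1{b(b-1)}\sum_{u\ne v}r_\Theta(W_u,W_v)Z_uZ_v^\T .
\end{equation}
Let $\wh G(\Theta)$ be the entrywise median of \eqref{eq:U} over $L$ disjoint blocks.

Next fix an integer $t\ge2$. Given a matrix $H$, scan its entries in decreasing order of absolute value. Keep an entry if, so far, fewer than $ts_0$ have been kept in its row, fewer than $ts_0$ in its column, and fewer than $ts$ in all. Let $\calA(H)$ be the set of kept positions. This greedy rule loses little.

\begin{proposition}\label{prop:cap}
Let $B^0$ be supported on an $(s,s_0)$-pattern $\calS$. For any $H$, with $\calA=\calA(H)$,
\[
\|H_{\calA}-B^0\|_\F\le\Big\{1+\Big(\frac3{t-1}\Big)^{1/2}\Big\}\,\|(H-B^0)_{\calA\cup\calS}\|_\F .
\]
\end{proposition}

\begin{algorithm}[H]
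\textbf{Input:} the data, $s$, $s_0$ and $\kappa$.\\
\textbf{Initialization:} $\Theta_0=0$.\\
\For{$i=1,\dots,R$}{
Compute $\wh G(\Theta_{i-1})$ from $L$ unused blocks of $b_i$ pairs.\\
$H\gets\Theta_{i-1}+\kappa^{-2}\wh G(\Theta_{i-1})$ and $\calA\gets\calA(H)$.\\
$\Theta_i\gets\{H_{\calA}+(H_{\calA})^\T\}/2$.
}
\textbf{Output:} $\wh B=\Theta_R$.
\caption{Capped hard thresholding for WIRE.}\label{algo}
\end{algorithm}

\subsection{Implementation details}

Set $\delta=\kappa^{-4}$, $t=\lceil48/\delta^2\rceil+1$ and $\theta=1-\delta/4$. The block sizes grow geometrically:
\[
b_i=\Big\lfloor\frac{(1-\theta)\theta^{R-i}n}{2L}\Big\rfloor,\qquad i=1,\dots,R .
\]
Here $R$ is the largest integer for which $b_1\ge b_0=\lceil c_*(s_0+\sqrt s)\rceil$. The constant $c_*\ge1$ depends only on $\kappa$ and is fixed in Appendix \ref{app:upper}. At most $n$ observations are used. Given the distances, the whole algorithm takes $O(np^2+n^2p)$ operations.

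\subsection{Using the graph among predictors}\label{sec:graph}

Suppose that we know sets $N_j\ni j$ containing the supports of the columns $\omega_j$ of $\Sigma^{-1}$. Then no iteration is needed. Take disjoint sets $I_0,I_1,I_2$ of $b=\lfloor n/6\rfloor$ pairs each, and put $\wh\Sigma=b^{-1}\sum_{u\in I_0}Z_uZ_u^\T$. Let $\wh\omega_j$ be the vector supported on $N_j$ that solves $(\wh\Sigma\wh\omega_j)_{N_j}=(e_j)_{N_j}$, where $e_j$ is the $j$th coordinate vector. This is nodewise regression (Meinshausen and B\"uhlmann, 2006) with known neighborhoods. Define
\[
\bar B_{jk}=\frac1{b^2}\sum_{u\in I_1}\sum_{v\in I_2}h(W_u,W_v)\,(\wh\omega_j^\T Z_u)(\wh\omega_k^\T Z_v).
\]
The estimate $\wh B_\lambda$ keeps the entries of $(\bar B+\bar B^\T)/2$ that exceed $\lambda$ in absolute value, and sets the others to zero.

\section{Theoretical results}\label{sec:theory}

The data are $n$ independent copies of $(X,Y)$. We use the following assumptions, the last two only in Theorem \ref{thm:graph}.
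\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For some $\kappa\ge1$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|e^\T(X-\mu)\|_{\psi_2}\le\kappa$ for all unit vectors $e$.
\item\label{A2} The distance $m(Y,\wt Y)$ has finite mean, and $\|m(Y,\wt Y)-\E m(Y,\wt Y)\|_{L^4}\le\sigma$.
\item\label{A3} The sets $N_j$ of Section \ref{sec:graph} are known, and $|N_j|\le D$ for all $j$.
\item\label{A4} We have $\|m(Y,\wt Y)-\E m(Y,\wt Y)\|_{\psi_2}\le\sigma$. Moreover, whenever $\E f(Y)=0$ and $\E f^2(Y)\le1$, the function $Tf(y)=\E\{m(y,\wt Y)f(\wt Y)\}$ satisfies $\|Tf(Y)-\E Tf(Y)\|_{\psi_2}\le\nu$.
\end{enumerate}

Every bounded metric satisfies \ref{A2}. The number $\sigma$ measures how much the distance fluctuates, which can be far less than its mean. It is the natural unit for $B$. Indeed, the products of a coordinate of $\Sigma^{-1/2}Z$ with one of $\Sigma^{-1/2}\wt Z$ are orthonormal, so Bessel's inequality gives
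\begin{equation}\label{eq:Bsize}
\|B\|_\F\le\kappa\|\Sigma^{-1/2}\Lambda\Sigma^{-1/2}\|_\F\le\kappa\|h\|_{L^2}\le2\kappa\sigma .
\end{equation}
The number $\nu$ measures how much a single feature of the response contributes to the distance. In the examples of Section \ref{sec:ex}, both $\phi_d$ and $\nu$ have order $\sigma/\sqrt d$, so \eqref{eq:Bsize} has the right order.

\begin{theorem}\label{thm:upper}
Assume \ref{A1} and \ref{A2}. Let $1\le s_0\le s$ and $n\ge C_0(s_0+\sqrt s)\ell$, and put
\[
\epsilon_n^2=\frac{(s_0+\log s)\,\ell}{n}+\frac{s\,\ell^2}{n^2}.
\]
With probability at least $1-1/(p\vee n)$, the output of Algorithm \ref{algo} satisfies
\[
\|\wh B-B\|_\F\le C\sigma\epsilon_n+C\min_{B^0\in\calM(s,s_0)}\|B-B^0\|_\F .
\]
If $0\ne B\in\calM(s,s_0)$, then on the same event
\[
\frac1d\|\wh P-P\|_\F^2\le C\,\frac{\sigma^2}{d\phi_d^2}\,\epsilon_n^2 .
\]
\end{theorem}

Some $d$ columns of $B$ span its column space, and their supports cover $S$. Hence $B$ has at most $ds_0^2$ nonzero entries. For fixed $d$, a bounded metric and $n\le p$, the theorem therefore gives $\|\wh P-P\|_\F=O_P\{\phi_d^{-1}(s_0\log p/n)^{1/2}\}$. This improves the bound of Weng et al.\ (2023) by a factor $\sqrt{s_0}$. The larger gain comes when $d$ grows, since $n$ may then be much smaller than $|S|$ and $d$.

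For the lower bound, consider the model
\begin{equation}\label{eq:lin}
X\sim N(0,I_p),\qquad Y=O\bm\beta^\T X+\varepsilon\in\R^d,\qquad m(y,y')=\|y-y'\| .
\end{equation}
Here $\bm\beta\in\R^{p\times d}$ has orthonormal columns, $O$ is an orthogonal matrix, and $\varepsilon\sim N(0,I_d)$ is independent of $X$. By Proposition \ref{prop:ex} below and symmetry, $\sigma$ can be taken to be an absolute constant and $B=\alpha\bm\beta\bm\beta^\T$, where $\alpha\ge cd^{-1/2}$ depends only on $d$. Let $\mathcal P(s,s_0)$ consist of the laws \eqref{eq:lin}, with any $d\ge1$, for which $B\in\calM(s,s_0)$.

\begin{theorem}\label{thm:lower}
Let $4\le s_0^2\le s\le p$ and $n\ge1$, and put
\[
\underline\epsilon_n^2=\min\Big\{1,\ \frac{s_0\log p}{n}+\frac{s\log(ep/s)}{n^2}\Big\}.
\]
There is an absolute constant $c>0$ such that the following hold for all estimators, which may use the full data and the value of $d$.
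\begin{enumerate}[label=(\alph*)]
\item For every $\wh P$, some law in $\mathcal P(s,s_0)$ has $\pr(d^{-1}\|\wh P-P\|_\F^2\ge c\underline\epsilon_n^2)\ge1/4$. The same is true for the loss $\|\wh B-B\|_\F^2$.
\item If $n^2\le cs\log(ep/s)$, then for every $\wh S$, some law in $\mathcal P(s,2)$ has $\pr(\wh S\ne S)\ge1/4$. This law can be taken to have $d=\lfloor s/4\rfloor$ directions with disjoint supports, each with two loadings equal to $2^{-1/2}$.
\end{enumerate}
\end{theorem}

Thus the minimax rate is $\min(1,s_0/n+s/n^2)$ up to logarithms. If $n\le p$ and $s\le p^{1-c}$, the two bounds differ by at most one factor $\log p$. They agree in order if, in addition, $\log s=O(s_0)$ and $s\log p=O(s_0n)$. Taking $s_0=s^*$ and $s=(s^*)^2$ recovers the usual requirement $n\gg s^*\log p$. That requirement therefore comes from dense rows of $B$.

The next theorem adds entrywise control, which is what variable selection needs.

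\begin{theorem}\label{thm:graph}
Assume \ref{A1}, \ref{A3} and \ref{A4}, and let $0\ne B\in\calM(s,s_0)$. Suppose that $n\ge C_0(\ell^5+D)$ and
\[
\lambda\ge\lambda_n=C_0\Big\{\nu\Big(\frac{D+\ell}{n}\Big)^{1/2}+\frac{\sigma\sqrt\ell}{n}\Big\}.
\]
With probability at least $1-1/(p\vee n)$, the estimate $\wh B_\lambda$ vanishes wherever $B$ does, and
\[
\|\wh B_\lambda-B\|_{\max}\le2\lambda,\qquad\|\wh P-P\|\le4s_0\lambda/\phi_d .
\]
If also $\max_k|B_{jk}|>2\lambda$ for every $j\in S$, then $\wh S=S$ on this event.
\end{theorem}

Active predictors may have inactive neighbors here. Suppose that $\nu=O(\sigma/\sqrt d)$ and $\lambda=\lambda_n$. Summing over the at most $\min(s,ds_0^2)$ nonzero entries gives
\[
\|\wh B_\lambda-B\|_\F^2=O_P\Big[\sigma^2\Big\{\frac{s_0^2(D+\ell)}n+\frac{s\ell}{n^2}\Big\}\Big].
\]
This applies to $\mathcal P(s,s_0)$ with $D=1$. Consequently, the bound for $B$ in Theorem \ref{thm:lower}(a) has the exact order, logarithms included, when $s_0$ is bounded, $s\le p^{1-c}$ and $C(\log p)^5\le n\le p$.

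\section{Examples}\label{sec:ex}

In both examples, $X\sim N(\mu,\Sigma)$ satisfies \ref{A1}, $\bm\beta=[\beta_1,\dots,\beta_d]$, and $U=\bm\beta^\T(X-\mu)$. Constants in this section may also depend on a fixed $c_0>0$.

\begin{exam}[Hilbert space]\label{ex1}
Let $\bm\beta^\T\Sigma\bm\beta=I_d$ and
\[
Y=O\{g_1(U_1)+\varepsilon_1,\dots,g_d(U_d)+\varepsilon_d\}^\T .
\]
Here $O$ is an unknown linear isometry from $\R^d$ into a Hilbert space, and $m$ is the norm distance. The unknown links $g_r$ are odd and continuously differentiable, with $c_0\le g_r'\le1$. The noise $\varepsilon\sim N(0,I_d)$ is independent of $X$.
\end{exam}

\begin{exam}[Product of metric spaces]\label{ex2}
Let $\bm\beta^\T\bm\beta=I_d$ and $Y=(Y_1,\dots,Y_d)$. Given $X$, the components are independent, and the law of $Y_r$ depends only on $U_r$. Component $r$ lies in a separable space with metric $m_r\le1$, and $|\E\{U_r\wt U_rm_r(Y_r,\wt Y_r)\}|\ge c_0$. The metric is $m=d^{-1/2}\sum_rm_r$.
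\end{exam}

Example \ref{ex1} contains \eqref{eq:lin}. Since $O$ is unknown, the $d$ features cannot be read off and regressed on $X$ one at a time. Example \ref{ex2} allows correlated indices and non-Euclidean components, and our estimators see only the total distance.

\begin{proposition}\label{prop:ex}
In both examples, $B=\sum_r\alpha_r\beta_r\beta_r^\T$ with $|\alpha_r|\ge cd^{-1/2}$ and $\phi_d\ge cd^{-1/2}$. In Example \ref{ex1} the $\alpha_r$ are positive. The column space of $B$ is the central subspace, and \ref{A2} and \ref{A4} hold with $\sigma=C$ and $\nu=Cd^{-1/2}$.
\end{proposition}

Substituting these values in Theorems \ref{thm:upper} and \ref{thm:graph}, with $s=ds_0^2$, gives the following.

\begin{corollary}\label{cor:ex}
In either example, suppose that the $\beta_r$ have disjoint supports of size at most $s_0$.
\begin{enumerate}[label=(\alph*)]
\item If $n/(s_0\sqrt d\,\ell)\to\infty$, then Algorithm \ref{algo} gives $d^{-1}\|\wh P-P\|_\F^2\to0$ in probability.
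\item Suppose also that \ref{A3} holds, that $s_0,D\le1/c_0$, and that all nonzero loadings are at least $c_0$ in absolute value. If $n\ge C\{\ell^5+(d\ell)^{1/2}\}$, then with probability at least $1-1/(p\vee n)$, the estimate $\wh B_{\lambda_n}$ gives
\[
\wh S=S,\qquad\|\wh P-P\|\le C\Big\{\Big(\frac\ell n\Big)^{1/2}+\frac{(d\ell)^{1/2}}n\Big\}.
\]
\end{enumerate}
\end{corollary}

For $c_0\le1/2$, the laws in Theorem \ref{thm:lower}(b) are among those covered by part (b). Hence, for $(\log p)^9\le d\le p^{1-c}$ and large $p$, the sample size needed for exact selection over this class has order $(d\log p)^{1/2}$. With any sample size of larger order, all $d$ principal angles tend to zero.

\section{Discussion}

When $B$ is sparse within its rows, the number of observations has to exceed the sparsity of one row, but only the number of \emph{pairs} has to exceed the total sparsity. A response with many features can therefore reveal a central subspace whose dimension is nearly $n^2$. The proof of Theorem \ref{thm:upper} does not use the triangle inequality, so it applies to any symmetric dissimilarity satisfying \ref{A2}.

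The results have limits. Without the graph, a logarithmic gap remains between our bounds, and we do not prove exact variable selection. The lower bound is proved only for $4\le s_0^2\le s\le p$. Algorithm \ref{algo} takes upper bounds on $s$, $s_0$ and $\kappa$ as inputs, and $\wh P$ uses $d$. The constants were chosen to simplify the proofs, and we have not studied numerical performance. It would be useful to know whether a single convex program, without sample splitting, attains the same rate.

\appendix
\section{Proofs}

We use standard facts on sub-Gaussian variables, nets, Bernstein's inequality and Gaussian concentration, as in Vershynin (2018).

\subsection{Proof of Proposition \ref{prop:cap}}

Consider the positions of $\calS$ that were rejected because row $j$ was full. There are at most $s_0$ of them. If there is one, then row $j$ contains at least $(t-1)s_0$ kept positions outside $\calS$, all scanned earlier and hence at least as large. The sum of squares of these rejected entries is thus at most $1/(t-1)$ times the sum of squares of $H_{\calA\setminus\calS}$ in row $j$.

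Sum over $j$, and argue in the same way for the columns and for the total cap. This gives
\[
\|H_{\calS\setminus\calA}\|_\F^2\le\frac3{t-1}\|H_{\calA\setminus\calS}\|_\F^2=\frac3{t-1}\|(H-B^0)_{\calA\setminus\calS}\|_\F^2 .
\]
The claim follows from $H_{\calA}-B^0=(H-B^0)_{\calA\cup\calS}-H_{\calS\setminus\calA}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $\epsilon(b)^2=(s_0+\log s)/b+s/b^2$.

\begin{lemma}\label{lem:grad}
Let $\Theta$ be a fixed symmetric matrix, and compute $\wh G(\Theta)$ from $L$ blocks of $b\ge2$ pairs. With probability at least $1-p^2e^{-L/8}$, every $((t+1)s,(t+1)s_0)$-pattern $\calA$ satisfies
\[
\|\{\wh G(\Theta)-G(\Theta)\}_{\calA}\|_\F\le C(\sigma+\|\Theta\|_\F)\,\epsilon(b).
\]
\end{lemma}

\begin{proof}
Write $r=r_\Theta$ and $\tau=\|r\|_{L^4}$. Conditioning on $\wt Z$ and then using Minkowski's inequality,
\[
\|Z^\T\Theta\wt Z\|_{L^4}^2\le C\Big\|\sum_j(e_j^\T\Theta\wt Z)^2\Big\|_{L^2}\le C\|\Theta\|_\F^2 .
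\]
Hence $\tau\le2\sigma+C\|\Theta\|_\F$.

Let $a(W)=\E(r\wt Z\mid W)$ and $v_{jk}=\E(Z_j^2a_k^2)$. Entry $(j,k)$ of \eqref{eq:U} is a U-statistic with mean $G_{jk}(\Theta)$ and symmetric kernel $r(Z_j\wt Z_k+Z_k\wt Z_j)/2$. This kernel has second moment at most $C\tau^2$, and its conditional mean given $W$ is $(Z_ja_k+Z_ka_j)/2$. By Hoeffding's variance formula, the U-statistic has variance at most
\[
V_{jk}=2(v_{jk}+v_{kj})/b+C\tau^2/b^2 .
\]
By Chebyshev's inequality, each block errs by more than $2V_{jk}^{1/2}$ with probability at most $1/4$. The median does so with probability at most $e^{-L/8}$. Thus, with the stated probability, $|\wh G_{jk}-G_{jk}|^2\le4V_{jk}$ for all $j,k$.

It remains to bound the nonrandom sum $\sum_{\calA}v_{jk}$ for each pattern $\calA$. The sum of $v_{kj}$ is then covered by the transposed pattern. The coordinates of $\Sigma^{-1/2}\wt Z$ are orthonormal, so Bessel's inequality, applied conditionally on $W$, gives
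\[
\|a(W)\|^2\le\kappa\,\E(r^2\mid W),\qquad\text{and hence}\qquad(\E\|a\|^4)^{1/2}\le\kappa\tau^2 .
\]
Let $J_k=\{j:(j,k)\in\calA\}$. At most $(t+1)s$ of these sets are nonempty, and each has at most $(t+1)s_0$ elements. Taking a $1/2$-net of each unit sphere, $\max_k\|Z_{J_k}\|$ is at most twice the maximum of at most $(t+1)s\,5^{(t+1)s_0}$ variables of sub-Gaussian norm at most $C$. Therefore $(\E\max_k\|Z_{J_k}\|^4)^{1/2}\le C(s_0+\log s)$. By the Cauchy--Schwarz inequality,
\[
\sum_{(j,k)\in\calA}v_{jk}=\E\sum_ka_k^2\|Z_{J_k}\|^2\le\E\big(\|a\|^2\max_k\|Z_{J_k}\|^2\big)\le C\tau^2(s_0+\log s).
\]
So $\sum_{\calA}V_{jk}\le C\tau^2\epsilon(b)^2$.
\end{proof}

Let $B^0$ be a nearest point to $B$ in $\calM(s,s_0)$, with support $\calS$, and put $a_0=\|B-B^0\|_\F$. Since $0\in\calM(s,s_0)$, inequality \eqref{eq:Bsize} gives $\|B^0\|_\F\le4\kappa\sigma$. Let $x_i=\|\Theta_i-B^0\|_\F$.

Round $i$ uses data independent of $\Theta_{i-1}$, and $R\le n$. Hence Lemma \ref{lem:grad} applies in all rounds, except on an event of probability at most $np^2e^{-4\ell}\le1/(p\vee n)$. In round $i$, put $\Delta=\Theta_{i-1}-B^0$. By \eqref{eq:G},
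\[
H-B^0=(\Delta-\kappa^{-2}\Sigma\Delta\Sigma)+\kappa^{-2}\Sigma(B-B^0)\Sigma+\kappa^{-2}(\wh G-G)(\Theta_{i-1}).
\]
The eigenvalues of $\kappa^{-2}\Sigma\otimes\Sigma$ lie in $[\delta,1]$. So the first two terms have Frobenius norms at most $(1-\delta)x_{i-1}$ and $a_0$. The set $\calA(H)\cup\calS$ is a pattern of the kind in Lemma \ref{lem:grad}, and symmetrization does not increase the distance to $B^0$. Proposition \ref{prop:cap} and the choice of $t$ now give
\[
x_i\le(1+\delta/4)\{(1-\delta)x_{i-1}+a_0+C_1(\sigma+x_{i-1})\epsilon(b_i)\},
\]
where $C_1$ depends only on $\kappa$.

Since $\log s\le\sqrt s$, we have $\epsilon(b)^2\le2/c_*$ for $b\ge b_0$. Fix $c_*$ so that $C_1(2/c_*)^{1/2}\le\delta/4$, and then take $C_0$ large enough that $R\ge1$. The recursion becomes
\[
x_i\le(1-\delta/2)x_{i-1}+2a_0+2C_1\sigma\epsilon(b_i).
\]
We have $b_i\ge c\theta^{R-i}n/\ell$, so $\epsilon(b_i)\le C\theta^{-(R-i)}\epsilon_n$. The maximality of $R$ gives $\theta^R\le Cb_0\ell/n\le C\epsilon_n$. Because $1-\delta/2<\theta$, iterating yields
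\[
x_R\le\theta^Rx_0+\frac{4a_0}\delta+C\sigma\epsilon_n\sum_{k\ge0}\Big(\frac{1-\delta/2}{\theta}\Big)^k\le C(\sigma\epsilon_n+a_0).
\]
This proves the first assertion.

For the second, note that $\wh P\wh B$ is a best approximation to $\wh B$ of rank at most $d$. In both the Frobenius and the spectral norm, therefore,
\begin{equation}\label{eq:sin}
\phi_d\|(I-\wh P)P\|\le\|(I-\wh P)B\|\le\|(I-\wh P)\wh B\|+\|\wh B-B\|\le2\|\wh B-B\| .
\end{equation}
Finally, $\|\wh P-P\|_\F^2=2\|(I-\wh P)P\|_\F^2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: a packing.} Let $d,k\ge1$ be such that $M=\lfloor(p-d)/(dk)\rfloor\ge3$. From $\{d+1,\dots,p\}$, take $dk$ disjoint pools of size $M$, indexed by $(r,i)\in[d]\times[k]$. A word $\pi$ selects one index $\pi(r,i)$ from each pool. For $0<\rho^2\le1/2$, define
\[
\beta_r=(1-\rho^2)^{1/2}e_r+\rho k^{-1/2}\sum_{i=1}^ke_{\pi(r,i)},\qquad r\in[d].
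\]
These vectors are orthonormal, and $P=\bm\beta\bm\beta^\T\in\calM(d(k+1)^2,k+1)$.

Start from three words that differ pairwise in every position. Extend them to a maximal set $\mathcal C$ with pairwise Hamming distances greater than $dk/4$. A Hamming ball of radius $dk/4$ contains at most $2^{dk}M^{dk/4}$ words. Hence $|\mathcal C|\ge3$ and
\[
\log|\mathcal C|\ge dk(\tfrac34\log M-\log2)\ge\tfrac1{10}dk\log M .
\]
Take distinct $\pi,\pi'\in\mathcal C$, and let $z_r$ be $\rho^2/k$ times the number of $i$ with $\pi(r,i)\ne\pi'(r,i)$. Then $\bm\beta^\T\bm\beta'$ is diagonal with entries $1-z_r$. So $\|P-P'\|_\F^2=2\sum_r(2z_r-z_r^2)$ and $\|\bm\beta-\bm\beta'\|_\F^2=2\sum_rz_r$, which gives
\begin{equation}\label{eq:sep}
\rho^2d/2\le\|P-P'\|_\F^2\le4\rho^2d,\qquad\|\bm\beta-\bm\beta'\|_\F^2\le2\rho^2d .
\end{equation}

\emph{Step 2: the divergence.} Let $Q_\pi$ be the law of the sample from \eqref{eq:lin} when $O$ is drawn once from the Haar measure. The targets $B$, $P$ and $S$ do not depend on $O$. We claim that
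\begin{equation}\label{eq:KL}
\mathrm{KL}(Q_\pi,Q_{\pi'})\le C\rho^2\,n\min(n,d).
\end{equation}
Let $\X$ be the $n\times p$ design matrix, and let $\mathrm{KL}_{\X}$ be the divergence conditional on $\X$. The left side of \eqref{eq:KL} equals $\E\,\mathrm{KL}_{\X}$. Using the same $O$ under both laws, convexity gives
\begin{equation}\label{eq:KL1}
\mathrm{KL}_{\X}\le\tfrac12\|\X(\bm\beta-\bm\beta')\|_\F^2 .
\end{equation}
The right side has mean at most $n\rho^2d$ and $L^2$ norm at most $\sqrt3\,n\rho^2d$. This proves \eqref{eq:KL} for $d<4n$.

Now let $d\ge4n$, and put $K=\X P\X^\T$ and $K'=\X P'\X^\T$. By polar decomposition, given $\X$, the matrix $\X\bm\beta O^\T$ has the law of $K^{1/2}V$, where $V$ is uniform among the $n\times d$ matrices with orthonormal rows. Using the same $V$ under both laws,
\begin{equation}\label{eq:KL2}
\mathrm{KL}_{\X}\le\tfrac12\|K^{1/2}-(K')^{1/2}\|_\F^2\le\frac{\|K-K'\|_\F^2}{2\lambda_{\min}(K)} .
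\end{equation}
For the last step, let $(\gamma_a,u_a)$ and $(\gamma_b',u_b')$ be the eigenpairs of $K$ and $K'$. For any function $f$,
\[
\|f(K)-f(K')\|_\F^2=\sum_{a,b}(u_a^\T u_b')^2\{f(\gamma_a)-f(\gamma'_b)\}^2 ,
\]
and $|\sqrt\gamma-\sqrt{\gamma'}|\le|\gamma-\gamma'|/\sqrt\gamma$.

Since $P-P'$ has trace zero, $\E\|K-K'\|_\F^2=n(n+1)\|P-P'\|_\F^2$. The matrix $\X\bm\beta$ is standard Gaussian. Its smallest singular value is at least $\sqrt d-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Thus $\lambda_{\min}(K)\ge d/16$ with probability at least $1-e^{-d/32}$. Use \eqref{eq:KL2} on this event, and \eqref{eq:KL1} with the Cauchy--Schwarz inequality off it. Then
\[
\E\,\mathrm{KL}_{\X}\le32n(n+1)\rho^2+\sqrt3\,n\rho^2d\,e^{-d/64}\le Cn^2\rho^2 ,
\]
which completes the proof of \eqref{eq:KL}.

\emph{Step 3: Fano's inequality.} Take
\[
\rho^2=\min\Big\{\frac12,\ \frac{c_1dk\log M}{n\min(n,d)}\Big\},
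\]
with $c_1$ so small that the bound \eqref{eq:KL} is at most $\frac1{10}\log|\mathcal C|$. By Fano's inequality, every test for $\pi\in\mathcal C$ has average error probability at least $1-\frac1{10}-\log2/\log3>1/4$. Apply this to the test that picks the projection nearest to $\wh P$. By \eqref{eq:sep}, some pair $(\pi,O)$ has
\[
\pr(d^{-1}\|\wh P-P\|_\F^2\ge\rho^2/8)\ge1/4 .
\]
Here $\wh P$ may be any matrix-valued estimate. Taking it to be $\wh B/\alpha$, with $\alpha^2d\ge c$, gives the corresponding bound for $B$.

We use two choices of $(d,k)$, both of which give laws in $\mathcal P(s,s_0)$.
\begin{itemize}
\item If $d=1$ and $k=s_0-1$, then $M\ge\max(3,\sqrt p)$. So $\rho^2\ge c\min(1,s_0\log p/n)$.
\item If $d=\lfloor s/4\rfloor$ and $k=1$, then $M\ge\max(3,2p/s)$. So $\rho^2\ge c\min\{1,s\log(ep/s)/n^2\}$.
\end{itemize}
The better of the two proves (a). Under the condition in (b), the second choice has $\rho^2=1/2$. Since $S$ determines $\pi$, part (b) follows. \qed

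\subsection{Proof of Theorem \ref{thm:graph}}

We use Theorem 3.2 of Gin\'e, Lata\l a and Zinn (2000) in the following form. Let $W_u,\wt W_v$ be independent copies of $W$. Let $F_0(W,\wt W)$ have mean zero given either argument, and let $\|F_0\|_{\rm op}$ be the norm of its integral operator on $L^2$. For $q\ge\max(2,\log b)$,
\begin{equation}\label{eq:GLZ}
\Big\|\sum_{u,v\le b}F_0(W_u,\wt W_v)\Big\|_{L^q}\le C\big\{q^{1/2}b\|F_0\|_{L^2}+qb\|F_0\|_{\rm op}+(q^{3/2}b^{1/2}+q^2)\|F_0\|_{L^q}\big\}.
\end{equation}
We have bounded the maxima in their statement by sums, and passed from bounded kernels to $L^q$ kernels by approximation.

Define $\mathcal Hf(w)=\E\{h(w,\wt W)f(\wt W)\}$. If $w$ has responses $y,y'$, then $\mathcal Hf(w)=-\{Tg(y)-Tg(y')\}/2$, where
\[
g(\cdot)=\E\{f(W)\mid Y=\cdot\}-\E\{f(W)\mid Y'=\cdot\}
\]
has mean zero and $\|g\|_{L^2}\le2\|f\|_{L^2}$. By \ref{A4},
\begin{equation}\label{eq:H}
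\|\mathcal Hf\|_{\psi_2}\le2\nu\|f\|_{L^2}.
\end{equation}
Taking $f$ linear in $Z$ shows that $\|\Lambda\|\le C\nu$.

\emph{The conditional mean.} Put $\eta=\{(D+\ell)/n\}^{1/2}$. A net argument and Bernstein's inequality give $\max_j\|(\wh\Sigma-\Sigma)_{N_jN_j}\|\le C\eta$, except with probability $e^{-2\ell}$. On $N_j$ we have
\[
\wh\omega_j-\omega_j=(\wh\Sigma_{N_jN_j})^{-1}(\Sigma-\wh\Sigma)_{N_jN_j}\,\omega_j .
\]
For large $C_0$, it follows that $\|\wh\omega_j-\omega_j\|\le C\eta$ and $\|\wh\omega_j\|\le C$. Condition on data in $I_0$ for which this holds. The mean of $\bar B_{jk}$ is $\wh\omega_j^\T\Lambda\wh\omega_k$. It differs from $B_{jk}=\omega_j^\T\Lambda\omega_k$ by at most $C\nu\eta$.

\emph{The fluctuation.} Put $\xi=\wh\omega_j^\T Z$, $\zeta=\wh\omega_k^\T Z$ and $F(W,\wt W)=h(W,\wt W)\xi(W)\zeta(\wt W)$. The Hoeffding decomposition splits the centered $\bar B_{jk}$ into two linear terms and a degenerate term. The linear terms are centered averages of $\xi\,\mathcal H\zeta$ and $\zeta\,\mathcal H\xi$. By \eqref{eq:H}, these variables have sub-exponential norm at most $C\nu$. So both terms are at most $C\nu(\ell/n)^{1/2}$ in absolute value, except with probability $e^{-5\ell}$.

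The degenerate kernel $F_0$ is $F$ centered in each argument. Since $F$ is a product of three sub-Gaussian variables, $\|F_0\|_{L^q}\le4\|F\|_{L^q}\le C\sigma q^{3/2}$ for $q\ge2$. Also $\|F_0\|_{\rm op}\le\|F\|_{\rm op}$. To bound the latter, restrict $F$ to the event that $|\xi(W)|$ and $|\zeta(\wt W)|$ are both at most $C\sqrt\ell$. The restricted kernel has operator norm at most $C\nu\ell$, by \eqref{eq:H}. The remainder has $L^2$ norm at most $C\sigma e^{-\ell}$, by H\"older's inequality.

Apply \eqref{eq:GLZ} with $q=5\ell$, followed by Markov's inequality. Except with probability $e^{-5\ell}$, the degenerate term is at most
\[
C\Big(\frac{\sigma\sqrt\ell}n+\frac{\nu\ell^2+\sigma\ell e^{-\ell}}n+\frac{\sigma\ell^3}{n^{3/2}}+\frac{\sigma\ell^{7/2}}{n^2}\Big)\le C\Big\{\frac{\sigma\sqrt\ell}n+\nu\Big(\frac\ell n\Big)^{1/2}\Big\}
\]
in absolute value, where we used $n\ge\ell^5$.

\emph{Thresholding.} A union bound gives $\|\bar B-B\|_{\max}\le\lambda_n/2$, except with probability $e^{-2\ell}+2p^2e^{-5\ell}\le1/(p\vee n)$. The statements on the support, the max norm and $\wh S$ follow at once. The error $\wh B_\lambda-B$ is symmetric with at most $s_0$ nonzero entries per row, so its spectral norm is at most $2s_0\lambda$. Now use \eqref{eq:sin} and $\|\wh P-P\|=\|(I-\wh P)P\|$. \qed

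\subsection{Proof of Proposition \ref{prop:ex}}

\emph{Example \ref{ex1}.} Distances do not depend on $O$, so take $O=I_d$ and put $V=Y-\wt Y$. The vector $X-\mu-\Sigma\bm\beta U$ is centered and independent of $(U,Y)$. Therefore $B=\bm\beta A\bm\beta^\T$ with $A=-\E(U\wt U^\T\|V\|)$. Changing the signs of $U_r,\wt U_r,\varepsilon_r,\wt\varepsilon_r$ together preserves their law and $\|V\|$. Hence $A$ is diagonal.

For $d\ge2$, two Gaussian integrations by parts give
\[
\alpha_r=A_{rr}=\E\Big\{g_r'(U_r)g_r'(\wt U_r)\frac{\|V\|^2-V_r^2}{\|V\|^3}\Big\}.
\]
Given $(U,\wt U)$, the numerator is twice a noncentral $\chi^2_{d-1}$ variable. It is thus at least $(d-1)/2$ with probability at least $1/2$. Also $\E\|V\|^2\le4d$, so $\|V\|^2\le16d$ with probability at least $3/4$. It follows that $\alpha_r\ge cd^{-1/2}$. For $d=1$, average over the noise first. This gives $\alpha_1\ge2c_0^2\,\E\varphi(U-\wt U)\ge c$, where $\varphi$ is the $N(0,2)$ density. Since $\bm\beta^\T\bm\beta\succeq I_d/\kappa$, we get $\phi_d\ge cd^{-1/2}$.

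The response is a $\sqrt2$-Lipschitz function of the standard Gaussian vector $(U,\varepsilon)$. Gaussian concentration therefore allows $\sigma=C$. For $f$ as in \ref{A4} and a unit vector $e$,
\[
e^\T\nabla Tf(y)=\cov\Big\{\frac{e^\T(y-\wt Y)}{\|y-\wt Y\|},\ f(\wt Y)\Big\}.
\]
The first argument has variance at most $1$. For $d\ge3$, the Gaussian Poincar\'e inequality also bounds this variance by
\[
2\E\|y-\wt Y\|^{-2}\le2\E\|\varepsilon\|^{-2}=2/(d-2).
\]
So $Tf$ is $Cd^{-1/2}$-Lipschitz, and Gaussian concentration allows $\nu=Cd^{-1/2}$.

\emph{Example \ref{ex2}.} We have $\E(X-\mu\mid U_r,Y_r)=\Sigma\beta_rU_r/\var(U_r)$. This gives the stated form of $B$, with
\[
\alpha_r=-d^{-1/2}\,\E\{U_r\wt U_rm_r(Y_r,\wt Y_r)\}/\var(U_r)^2 .
\]
Hence $\phi_d=\min_r|\alpha_r|\ge c_0\kappa^{-2}d^{-1/2}$.

We use Theorem 1 of Chen, Dafnis and Paouris (2015). Suppose that centered, jointly Gaussian vectors $\Gamma_r$ have a joint covariance matrix that is at most $q$ times its block diagonal. Then $\E\prod_rf_r(\Gamma_r)\le\prod_r\|f_r(\Gamma_r)\|_{L^q}$ for all $f_r\ge0$. This applies to $\Gamma_r=(U_r,\wt U_r)$ with $q=\kappa^2$.

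Let $\psi_r=\psi_r(Y_r,\wt Y_r)$ be centered, with values in an interval of length $l_r$. Conditional independence, the inequality just quoted, Jensen's inequality and Hoeffding's lemma give, for real $x$,
\begin{equation}\label{eq:subg}
\E e^{x\sum_r\psi_r}=\E\prod_r\E(e^{x\psi_r}\mid\Gamma_r)\le\prod_r(\E e^{qx\psi_r})^{1/q}\le\exp\Big(qx^2\sum_rl_r^2/8\Big).
\end{equation}
Taking $\psi_r=m_r-\E m_r$ allows $\sigma=C$.

Next, $Tf(y)=d^{-1/2}\sum_rT_r(y_r)$, where $T_r(y_r)=\E\{m_r(y_r,\wt Y_r)f(\wt Y)\}$. For any points $y_r,y_r'$, put $c_r=T_r(y_r)-T_r(y_r')$. By \eqref{eq:subg},
\[
\sum_rc_r^2=\cov\Big[f(\wt Y),\ \sum_rc_r\{m_r(y_r,\wt Y_r)-m_r(y_r',\wt Y_r)\}\Big]\le C\Big(\sum_rc_r^2\Big)^{1/2}.
\]
So the squared oscillations of the $T_r$ sum to at most $C$. Another application of \eqref{eq:subg} allows $\nu=Cd^{-1/2}$.

In both examples, $Y$ depends on $X$ only through $U$, so the central subspace is contained in the span of $\bm\beta$. That span is the column space of $B$. Gaussian predictors satisfy the linearity condition, which gives the reverse inclusion. \qed

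\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27, 265--274.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.
\item Dasarathy, G., Shah, P., Bhaskar, B. N. and Nowak, R. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. \emph{IEEE Trans. Inform. Theory} 61, 1373--1388. arXiv:1303.6544.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ I, 317--366.
\item Gin\'e, E., Lata\l a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}, 13--38.
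\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 1548--1566.
\item Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.
\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Adv. Neural Inf. Process. Syst.} 27.
\item Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. \emph{Stochastic Process. Appl.} 126, 3760--3773.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.} 49, 1--20.
\item Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.
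\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Ann. Statist.} 34, 1436--1462.
\item Pal, P. and Vaidyanathan, P. P. (2015). Pushing the limits of sparse support recovery using correlation information. \emph{IEEE Trans. Signal Process.} 63, 711--726.
\item Ramesh, L., Murthy, C. R. and Tyagi, H. (2021). Sample-measurement tradeoff in support recovery under a subgaussian prior. \emph{IEEE Trans. Inform. Theory} 67. arXiv:1912.11247.
\item Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{Ann. Statist.} 48, 64--85.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Weng, J., Tan, K., Wang, C. and Yu, Z. (2023). Sparse Fr\'echet sufficient dimension reduction with graphical structure among predictors. arXiv:2310.19114.
\item Ying, C. and Yu, Z. (2022). Fr\'echet sufficient dimension reduction for random objects. \emph{Biometrika} 109, 975--992.
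\end{list}

\end{document}
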